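# The Minimax Dynamic Regret of Time-Varying Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider tracking the minimizer of a composite loss whose smooth part is an average of $N$ components with condition number $\kappa=L/\mu$. All components may change in every round, only one can be queried per round, and past losses cannot be queried. We show that the minimax dynamic regret is $\Theta(N\kappa\bar V_K/\mu)$, where $\bar V_K$ is the mean gradient variation of the components. The result holds for all $N$ and all $\kappa\ge2$, without logarithmic factors. In particular, the optimum can be tracked with an effective delay of $\sqrt{N\kappa}$ rounds, which can be much less than one pass over the data.

This rate requires sampling that is both random and secret. For deterministic learners, the optimal coefficient is $\Theta(N^2\kappa)$. If the adversary sees which components were queried, it is $\Theta(N^{4/3}\kappa^{2/3})$ for $\kappa\le N^{2/5}$. For a localized variation measure, this last rate is optimal for all $\kappa\le N$.

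## I. Introduction

Many tracking problems in signal processing have a loss assembled from a large number of sensors, frames, or users. The data change continually, and only a small part can be processed before the next decision is due. For static data, variance reduction removes the noise of subsampling by reusing stored gradients. For changing data, the stored gradients go stale.

Dixit, Bedi, Tripathi, and Rajawat [1] brought variance reduction to this setting. For their online proximal SVRG method they give the dynamic regret bound
$$\mathcal O\Big(1+W_K+\sum_{i=1}^N\sqrt{KV_K^i}\Big).$$
Here $K$ is the horizon, $W_K$ is the path length of the minimizers, and $V^i_K$ is the gradient variation of component $i$. Their analysis requires $\mu/L>0.89$, and their method periodically evaluates all $N$ components within one round. This leaves the underlying question open: how well can a changing finite sum be tracked from one component per round?

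Static theory suggests an answer. A constant-factor reduction of the error takes on the order of $N+\sqrt{N\kappa}$ queries [13], [15], so one expects to lag by that many rounds. We show that the additive $N$ can be removed, and we determine what is needed to remove it.

### A. Related work and contributions

Dynamic regret originates in [2]. With full gradients, strongly convex losses admit bounds in terms of the path length [3] and the squared path length [4]. Accelerated tracking and lower bounds are studied in [5], [6].

Stochastic gradients under drift are treated in [7], [8], and uniform sampling from a time-varying finite sum is treated in [9]. These bounds contain a noise term that persists when the losses stop changing. Our bounds depend on the differences between components only through the first round.

Continual finite-sum minimization [10] appends one known component at each stage, while the old components stay fixed and accessible. Dynamic estimation [11], [12] tracks a slowly changing object by querying both its present and its previous version. Neither model allows unannounced changes to all components with no access to the past.

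Several ingredients below are borrowed. The inner iteration uses the negative momentum of Katyusha [13], in the form given in [14]. The gradient estimator has the algebraic form of ZeroSARAH [16], which combines SARAH [17] and SAGA [18]. Measuring the same sample on two occasions is classical in survey sampling [19]. Two of the lower bounds adapt the hidden chains of [15].

The contributions are (a) an algorithm that attains the optimal rate against an adversary who reacts to the learner's actions, by taking half of each gradient difference in advance and withholding it; (b) matching lower bounds for randomized and deterministic learners; and (c) a lower bound showing that disclosure of past indices has a polynomial cost. Table I summarizes the rates. One range, marked there, remains unresolved.

**Table I.** Optimal coefficient of variation$/\mu$ in the dynamic regret (cf. Sec. II).

| Learner | Adversary sees | Variation | Range | Coefficient |
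|---|---|---|---|---|
| Randomized | nothing, or actions | $\bar V_K$ | all $N,\kappa$ | $\Theta(N\kappa)$ |
| Deterministic | anything | $\bar V_K$ | all $N,\kappa$ | $\Theta(N^2\kappa)$ |
| Randomized | actions, past indices | $\bar V_K$ | $\kappa\le N^{2/5}$ | $\Theta(N^{4/3}\kappa^{2/3})$ |
| Randomized | actions, past indices | $\bar V_K$ | $N^{2/5}<\kappa<N$ | unresolved: between $N\kappa+N^{3/2}\kappa^{1/4}$ and $N^{4/3}\kappa^{2/3}$ |
| Randomized | actions, past indices | $\bar V_K$ | $\kappa\ge N$ | $\Theta(N\kappa)$ |
| Randomized | actions, past indices | $U_K$ | $\kappa\le N$ | $\Theta(N^{4/3}\kappa^{2/3})$ |

**Notations:** The norm $\|\cdot\|$ is Euclidean. For a tuple $Y=(Y^1,\dots,Y^N)$, let $\|Y\|_N^2=\frac1N\sum_i\|Y^i\|^2$. The tuple of component gradients of $\phi$ is written $\nabla\phi^\bullet$. The symbols $\lesssim$, $\gtrsim$, $\Theta$, and $C$ involve absolute constants only.

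## II. Problem Formulation

A closed convex set $\mathcal X\subseteq\mathbb R^n$ and an initial action $x_1\in\mathcal X$ are given. Round $k$ has three steps.

1. The learner plays $x_k\in\mathcal X$.
2. The adversary selects the loss
$$h_k=f_k+g_k,\qquad f_k=\frac1N\sum_{i=1}^Nf_k^i,$$
where each $f_k^i$ is $L$-smooth and $\mu$-strongly convex, and $g_k$ is a convex regularizer.
3. The learner chooses one index $i_k$ and two points of $\mathcal X$. It receives $\nabla f_k^{i_k}$ at these points, and the function $g_k$.

This is the feedback of an ordinary round of online proximal SVRG [1]. With $x_k^\star=\arg\min_{\mathcal X}h_k$, the dynamic regret is
$$\mathbf{Reg}_K=\sum_{k=1}^K\Gamma_k(x_k),\qquad \Gamma_k(x):=h_k(x)-h_k(x_k^\star).$$

An *oblivious* adversary fixes all losses in advance. A *standard* adversary chooses the losses of round $k$ knowing $x_1,\dots,x_k$. A *monitoring* adversary also knows $i_1,\dots,i_{k-1}$, as happens when data sources react to being polled.

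Let $\nu_k$ be the Lipschitz constant of $g_k-g_{k-1}$ on $\mathcal X$. The main variation measure is
$$\bar V_K=\sum_{k=2}^K\Big[\nu_k^2+\frac1N\sum_{i=1}^N\sup_{\mathcal X}\|\nabla f_k^i-\nabla f_{k-1}^i\|^2\Big].$$
For a fixed regularizer, this is the mean $\frac1N\sum_iV_K^i$ of the variations used in [1].

We also use a localized measure, which charges individual components only at the minimizer:
$$U_K=\sum_{k=2}^K\Big[\nu_k^2+\sup_{\mathcal X}\|\nabla f_k-\nabla f_{k-1}\|^2+\|(\nabla f_k^\bullet-\nabla f_{k-1}^\bullet)(x_{k-1}^\star)\|_N^2\Big].$$
Note that $U_K\le2\bar V_K$. The initial condition enters through
$$\Delta=\Gamma_1(x_1)+\|\nabla f_1^\bullet(x_1)\|_N^2/L.$$

The coefficient in Table I is the smallest $\Lambda$ for which a learner can guarantee $\mathbb E\,\mathbf{Reg}_K\le\Lambda\,\mathbb E[\Delta+\bar V_K/\mu]$ for every dimension, domain, and horizon. In the last row, $U_K$ replaces $\bar V_K$.

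## III. Proposed Block Algorithm: Assumptions and Performance

Dividing the losses by $\mu$, we take $\mu=1$ and $L=\kappa$, except in the statements and discussion of Theorems 2 and 3. We move the strong convexity into the regularizer:
$$\phi_k^i=f_k^i-\tfrac12\|\cdot-x_1\|^2,\qquad \phi_k=\frac1N\sum_i\phi^i_k,\qquad \psi_k=g_k+\tfrac12\|\cdot-x_1\|^2 .$$

Time is divided into blocks of $T$ rounds, and block $q$ starts at round $s_q=(q-1)T+1$. The learner plays one point $a_q$ throughout the block. It first estimates $\nabla\phi_{s_q}(a_q)$ by a procedure from Sec. IV, and then takes $m$ proximal steps.

> **Algorithm 1: Block proximal method**
>
> **Parameters:** $\tau\in(0,\frac12]$, an integer $m\ge8\kappa\tau^2$, $\omega=(1+\tau)^{1/m}$, and $\eta=2(\omega-1)$.
>
> **Initialize** $a_1=z_1=x_1$. For each block $q$:
>
> 1. **Estimate** the gradient at $a_q$, obtaining $G_q$.
> 2. **Set** $w_0=z_q$, and write $y_j=(1-\tau)a_q+\tau w_j$.
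> 3. **For** $j=0,\dots,m-1$, use one round $k$ to draw a fresh uniform index $i$ and compute
> $$v_j=\nabla\phi_k^i(y_j)-\nabla\phi_k^i(a_q)+G_q,$$
> $$w_{j+1}=\arg\min_{w\in\mathcal X}\ \psi_{s_q}(w)+\langle v_j,w\rangle+\tfrac1{2\eta}\|w-w_j\|^2 .$$
> 4. **Update** $z_{q+1}=w_m$ and $a_{q+1}=\sum_{j<m}\omega^jy_{j+1}\big/\sum_{j<m}\omega^j$.

The estimation error is $e_q=G_q-\nabla\phi_{s_q}(a_q)$.

We also use a *deterministic variant*. It has $m=1$, draws no index, and takes $v_0$ to be a direct estimate of the gradient at $y_0$. For this variant, $e_q=v_0-\nabla\phi_{s_q}(y_0)$.

### A. Assumptions

**A1. Components.** Each $f_k^i:\mathbb R^n\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu\ge2$.

**A2. Regularizers.** Each $g_k:\mathcal X\to\mathbb R$ is convex and lower semicontinuous.

Since $L$ may be enlarged, the upper bounds also cover condition numbers below 2. Neither the domain nor the gradients need be bounded, and the learner knows neither the horizon nor the variation.

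### B. Regret Bounds

Let $d_k$ be the sum of the three quantities whose squares form the $k$th summand of $U_K$. Complete the last block by repeating the losses of round $K$, which adds no variation. Define
$$D_q=\sum_{s_q<k\le s_{q+1}}d_k,\qquad \Phi_q=\Gamma_{s_q}(a_q)+\frac{1+\tau}4\|z_q-x^\star_{s_q}\|^2,$$
and, summing over all blocks,
$$\mathcal S=\sum_q\mathbb E\Phi_q,\qquad\mathcal D=\sum_q\mathbb ED_q^2,\qquad\mathcal E=\sum_q\mathbb E\|e_q\|^2 .$$

The first lemma measures the effect of drift. Write $Y_k=\nabla\phi_k^\bullet(x_k^\star)$.

**Lemma 1.** *Let $s\le t$, $D=\sum_{s<k\le t}d_k$, and $x\in\mathcal X$. Then*

*(a)* $\sqrt{\Gamma_t(x)}\le\sqrt{\Gamma_s(x)}+D/\sqrt2$ *and* $\|x_t^\star-x_s^\star\|\le D$;

*(b)* $\|\nabla\phi_t^\bullet(x)-Y_t\|_N^2\le2\kappa\Gamma_t(x)$;

*(c)* $\|Y_t-Y_s\|_N\le2\sqrt\kappa D$.

The second lemma describes one block.

**Lemma 2.** *Against any of the three adversaries, Algorithm 1 and its deterministic variant satisfy*
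$$\mathbb E\Phi_{q+1}\le(1-\tau/4)\,\mathbb E\Phi_q+C\tau\,\mathbb E\|e_q\|^2+(C/\tau)\,\mathbb ED_q^2 .$$

Both lemmas are proved in Appendix A. They reduce the regret to the cumulative estimation error.

**Theorem 1.** *Under A1 and A2,*
$$\mathbb E\,\mathbf{Reg}_K\lesssim T(\mathcal S+\mathcal D),\qquad \mathcal S\lesssim\frac{\mathbb E\Delta}\tau+\mathcal E+\frac{\mathcal D}{\tau^2},\qquad\mathcal D\le3T\,\mathbb EU_K. \tag{1}$$

*Proof.* For $k$ in block $q$, Lemma 1(a) gives $\Gamma_k(a_q)\le2\Phi_q+D_q^2$, which proves the first bound. For the second, sum Lemma 2 over $q$ and use $\Phi_1\le2\Delta$. The third is the Cauchy–Schwarz inequality. ∎

## IV. Gradient Estimators for Large Scale Learning

By (1), the regret coefficient is $(T/\tau)^2$ as long as the estimator is accurate enough. The task is therefore to obtain sufficient accuracy from short blocks.

### A. Cyclic sweep

A sweep estimates the gradient at $x$ by $\frac1N\sum_i\nabla\phi^i_{s_q+i-1}(x)$, using $N$ rounds. Its error is at most
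$$\sum_{s_q<k<s_q+N}\frac1N\sum_i\sup_{\mathcal X}\|\nabla f_k^i-\nabla f_{k-1}^i\|.$$
By Cauchy–Schwarz,
$$\mathcal E\le N\,\mathbb E\bar V_K. \tag{2}$$
This suffices when $\kappa\ge N$. For smaller $\kappa$, blocks of length $N$ are too long.

### B. Rotating panel

A recursive estimator needs the gradient of one component at both the previous action and the present one. If both values are taken from the present loss, their difference misses the drift. The previous loss, however, is no longer available.

We therefore draw the sample one block early and record its gradients at that time. The recorded values are not used until the sample has been measured again. In the meantime, the actions carry no information about the sample.

> **Algorithm 2: Rotating panel estimator**
>
> **Parameters:** $m$ and $\alpha\in(0,1]$. All indices $i_{q,r}$ are independent and uniform.
>
> **Initialize** $G_0=0$, a table $b^1=\dots=b^N=0$, and $o_{1,r}=0$ for $r\le m$. In block $q$:
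>
> 1. **For** $r=1,\dots,m$, use two consecutive rounds $k$ and $k+1$:
>    - *Closing round:* observe $c_{q,r}=\nabla\phi_k^{i_{q,r}}(a_q)$.
>    - *Opening round:* store $o_{q+1,r}=\nabla\phi_{k+1}^{i_{q+1,r}}(a_q)$.
> 2. **Output**
> $$G_q=(1-\alpha)G_{q-1}+\frac\alpha N\sum_ib^i+\frac1m\sum_{r=1}^m\big[c_{q,r}-(1-\alpha)o_{q,r}-\alpha b^{i_{q,r}}\big].$$
> 3. **Overwrite** $b^{i_{q,r}}\leftarrow c_{q,r}$ for $r=1,\dots,m$, in order.
>
> If $\alpha=1$, the opening rounds are omitted.

Opening and closing rounds alternate so that the drift between one panel and the next contributes only $D_q/m$ to the error.

**Lemma 3.** *Suppose that $\alpha m\ge\kappa$ and $m^3\ge\alpha\kappa N^2$. Suppose also that either the adversary is standard, or it is monitoring and $\alpha=1$. Then*
$$\mathcal E\lesssim\frac\kappa{\alpha m}\,\mathcal S+\mathcal D+\mathbb E\Delta .$$

The proof is in Appendix B.

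### C. Resulting regret bounds

**Theorem 2.** *Under A1 and A2, there are learners, depending only on $N$, $L$, and $\mu$, such that for all $K$*
$$\mathbb E\,\mathbf{Reg}_K\lesssim\Lambda\,\mathbb E\big[\Delta+\bar V_K/\mu\big],$$
*with the following coefficients:*

*(a) $\Lambda=N\kappa$ against standard adversaries;*

*(b) $\Lambda=N\kappa+N^{4/3}\kappa^{2/3}$ against monitoring adversaries;*

*(c) $\Lambda=N^2\kappa$ for a deterministic learner, against every adversary.*

*If $\kappa\le N$, then (a) and (b) hold with $U_K$ in place of $\bar V_K$.*

*Proof.* With the sweep estimator, (1) and (2) give the coefficient $(T/\tau)^2$.

- For (c), use the deterministic variant with $T=N$ and $\tau=(8\kappa)^{-1/2}$.
- For (a) and (b) with $\kappa>N$, take $m=N$, $T=2N$, and $\tau=\sqrt{N/(8\kappa)}$.

Now let $\kappa\le N$. Use Algorithm 2 with $\tau=\frac12$ and
$$\text{(a)}\quad\alpha=\sqrt{\kappa/N},\ \ m=\lceil C_0\sqrt{N\kappa}\,\rceil;\qquad\qquad\text{(b)}\quad\alpha=1,\ \ m=\lceil C_0(\kappa N^2)^{1/3}\rceil,$$
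where $C_0\ge2$. In both cases $\alpha m\ge C_0\kappa$, $m^3\ge\alpha\kappa N^2$, and $m\ge8\kappa\tau^2$. Lemma 3 and (1) give
$$\mathcal S\le (C/C_0)\,\mathcal S+C(\mathcal D+\mathbb E\Delta),$$
with $C$ independent of $C_0$. Take $C_0\ge2C$ and absorb the first term. Since $T\le3m$, (1) now yields $\mathbb E\,\mathbf{Reg}_K\lesssim m\,\mathbb E\Delta+m^2\,\mathbb EU_K$. ∎

For a fixed regularizer, the variation term in (a) is $(\kappa/\mu)\sum_iV_K^i$. The regret therefore stays bounded whenever the variation does, while the bound of [1] grows as $\sqrt K$. If gradients are bounded by $M$ on $\mathcal X$, then $V_K^i\le2M\sqrt{KV_K^i}$. In that case (a) also implies the growth rate of [1], for every condition number.

## V. Lower Bounds

**Theorem 3.** *Fix $N\ge1$, $\kappa\ge2$, and $\mu,\delta>0$, and let $K\ge K_0(N,\kappa)$. For each claim below there is a compact convex set $\mathcal X$, in a sufficiently large dimension, on which the claim holds with $x_1=0$, $g_k=0$, and $\Delta=0$.*

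*(a) For every learner, some oblivious adversary with $\bar V_K\le K\delta^2$ forces*
$$\mathbb E\,\mathbf{Reg}_K\gtrsim N\kappa\,K\delta^2/\mu .$$

*(b) For every deterministic learner, some oblivious adversary with $\bar V_K\le K\delta^2$ forces*
$$\mathbf{Reg}_K\gtrsim N^2\kappa\,K\delta^2/\mu .$$

*(c) Let $\kappa\le N$. For every learner, some monitoring adversary with $U_K\le K\delta^2$ forces*
$$\mathbb E\,\mathbf{Reg}_K\gtrsim N^{4/3}\kappa^{2/3}\,K\delta^2/\mu .$$
*Under the constraint $\bar V_K\le K\delta^2$, the same holds with coefficient $\min\{N^{4/3}\kappa^{2/3},\,N^{3/2}\kappa^{1/4}\}$.*

Parts (a) and (b) are proved in Appendix C, and part (c) in Appendix D. The bounds are linear in $K$, so they are not start-up costs. Together with Theorem 2, they give every entry of Table I.

The construction for (c) first moves the minimizer a distance of order $N$, into a region where the component gradients have an unknown spread of order $N\sqrt\kappa$. It then shifts, for $w$ rounds, only those components that have not yet been polled. Polling a component again reveals nothing. Fresh components reveal the shift with squared error $N^2\kappa/w$, which is comparable to the squared shift $w^2$ when $w=(\kappa N^2)^{1/3}$.

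## VI. Conclusion

With one component per round, the optimal dynamic regret for a changing finite sum has coefficient $N\kappa$. Deterministic learners pay a further factor of $N$. Disclosing past indices costs a factor of $(N/\kappa)^{1/3}$ when $\kappa\le N^{2/5}$, and for all $\kappa\le N$ under the localized measure. We have not determined the exact coefficient of $\bar V_K$ against a monitoring adversary when $N^{2/5}<\kappa<N$. Our lower bounds also leave open whether better rates are possible in a fixed small dimension.

## Appendix A: Proofs of Lemmas 1 and 2

### A. Preliminaries

In the upper bounds we condition on the adversary's internal randomness. The game then has finitely many outcomes. We may assume that the relevant variation is finite on each of them, so all expectations are finite.

Each $\phi_k^i$ is convex and $\kappa$-smooth on $\mathbb R^n$. With $B_k(x,y)=\phi_k(x)-\phi_k(y)-\langle\nabla\phi_k(y),x-y\rangle$, the standard co-coercivity inequality gives
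$$\|\nabla\phi_k^\bullet(x)-\nabla\phi_k^\bullet(y)\|_N^2\le2\kappa B_k(x,y). \tag{3}$$
Strong convexity gives $\Gamma_k(x)\ge\frac12\|x-x_k^\star\|^2$ on $\mathcal X$.

### B. Proof of Lemma 1

The function $h_t-h_s$ is $D$-Lipschitz on $\mathcal X$. With $r=\|x_t^\star-x_s^\star\|$,
$$\Gamma_t(x)\le\Gamma_s(x)-\tfrac12r^2+D\big(\sqrt{2\Gamma_s(x)}+r\big)\le\big(\sqrt{\Gamma_s(x)}+D/\sqrt2\big)^2 .$$
Taking $x=x_s^\star$ gives $r\le D$. This proves (a).

Optimality of $x_t^\star$ implies $B_t(x,x_t^\star)\le\Gamma_t(x)$. Hence (b) follows from (3), as in [20].

By (a) and (b), $\|Y_k-\nabla\phi_k^\bullet(x^\star_{k-1})\|_N\le\sqrt\kappa\,d_k$. By definition, $\|\nabla\phi_k^\bullet(x_{k-1}^\star)-Y_{k-1}\|_N\le d_k$. Summing over $k$ proves (c). ∎

### C. Proof of Lemma 2

Write $s=s_q$, $a=a_q$, $x^\star=x_s^\star$, $D=D_q$, and $e=\|e_q\|$. Put $r_j=\|w_j-x^\star\|^2$ and $\sigma_j=\|w_{j+1}-w_j\|$. Bernoulli's inequality gives $\eta\le2\tau/m$, so $\eta\le1$ and $\kappa\tau\eta\le\frac14$.

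Suppose step $j$ takes place in round $k$. Decompose
$$v_j=\nabla\phi_s(y_j)+\zeta_j+\beta_j,$$
where $\zeta_j$ is $v_j$ minus its average over the fresh index. That index is drawn after the adversary has moved. Thus $\zeta_j$ has conditional mean zero and, by (3), conditional second moment at most $2\kappa B_k(a,y_j)$. In the deterministic variant, $\zeta_j=0$. On every outcome,
$$\|\beta_j\|\le e+2D,\qquad B_k(a,y_j)\le B_s(a,y_j)+2\tau D\|a-w_j\|. \tag{4}$$

We use four inequalities. They follow, in order, from smoothness of $\phi_s$, convexity of $\phi_s$, convexity of $\psi_s$, and optimality of $w_{j+1}$:
$$\begin{aligned}
\phi_s(y_{j+1})&\le\phi_s(y_j)+\tau\langle\nabla\phi_s(y_j),w_{j+1}-w_j\rangle+\tfrac{\kappa\tau^2}2\sigma_j^2,\\
\phi_s(y_j)+\tau\langle\nabla\phi_s(y_j),x^\star-w_j\rangle&\le\tau\phi_s(x^\star)+(1-\tau)\big[\phi_s(a)-B_s(a,y_j)\big],\\
\psi_s(y_{j+1})&\le(1-\tau)\psi_s(a)+\tau\psi_s(w_{j+1}),\\
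\psi_s(w_{j+1})+\langle v_j,w_{j+1}-x^\star\rangle&\le\psi_s(x^\star)+\tfrac{r_j-r_{j+1}-\sigma_j^2}{2\eta}-\tfrac{r_{j+1}}2 .
\end{aligned}$$
The second uses $\tau(x^\star-w_j)=\tau(x^\star-y_j)+(1-\tau)(a-y_j)$. Adding the first three and $\tau$ times the fourth gives
$$\Gamma_s(y_{j+1})\le(1-\tau)\big[\Gamma_s(a)-B_s(a,y_j)\big]+\tau\Big[\frac{r_j-r_{j+1}}{2\eta}-\frac{r_{j+1}}2-\frac{3\sigma_j^2}{8\eta}-\langle\zeta_j+\beta_j,w_{j+1}-x^\star\rangle\Big].$$

Since $\mathbb E\langle\zeta_j,w_j-x^\star\rangle=0$,
$$-\mathbb E\langle\zeta_j,w_{j+1}-x^\star\rangle\le\mathbb E\big[\eta\|\zeta_j\|^2+\sigma_j^2/(4\eta)\big].$$
By (4) and $\kappa\tau\eta\le\frac14$,
$$\tau\eta\,\mathbb E\|\zeta_j\|^2\le\mathbb E\Big[\tfrac12B_s(a,y_j)+\tau D\big(\sqrt{2\Gamma_s(a)}+\sqrt{r_{j+1}}+\sigma_j\big)\Big].$$
The term $\frac12B_s$ is absorbed because $\tau\le\frac12$. The remaining terms, including the one from $\beta_j$, satisfy
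$$D\sqrt{2\Gamma_s(a)}\le\tfrac12\Gamma_s(a)+D^2,\qquad D\sigma_j\le\tfrac{\sigma_j^2}{8\eta}+2D^2,\qquad(e+3D)\sqrt{r_{j+1}}\le\tfrac14r_{j+1}+(e+3D)^2 .$$
Recalling that $\omega=1+\eta/2$, we obtain
$$\mathbb E\Gamma_s(y_{j+1})\le\mathbb E\Big[(1-\tfrac\tau2)\Gamma_s(a)+\tfrac\tau{2\eta}(r_j-\omega r_{j+1})+C\tau(e^2+D^2)\Big].$$

Average this inequality with weights $\omega^j$, whose sum is $2\tau/\eta$. Let $\Phi'=\Gamma_s(a_{q+1})+\frac{1+\tau}4r_m$. Convexity and telescoping give
$$\mathbb E\Phi'\le\mathbb E\big[(1-\tfrac\tau2)\Gamma_s(a)+\tfrac14r_0+C\tau(e^2+D^2)\big]\le(1-\tfrac\tau2)\mathbb E\Phi_q+C\tau\,\mathbb E(e^2+D^2).$$
Finally, Lemma 1(a) and the triangle inequality in $\mathbb R^2$ give $\sqrt{\Phi_{q+1}}\le\sqrt{\Phi'}+D$. Hence $\Phi_{q+1}\le(1+\tau/4)\Phi'+(1+4/\tau)D^2$, and the lemma follows. ∎

## Appendix B: Proof of Lemma 3

**Independence.** Say that a panel index is *used* in its closing round, and that an index of Algorithm 1 is used when it is drawn. Let $\mathcal F_k$ be generated by the indices used before round $k$.

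The action $x_k$ is a function of those indices and of the earlier losses. A standard adversary chooses the losses of round $k$ from $x_1,\dots,x_k$. When $\alpha=1$, a monitoring adversary additionally sees only indices that have already been used. By induction, all actions and losses through round $k$ are $\mathcal F_k$-measurable.

The schedule is deterministic, so the index used in round $k$ is uniform and independent of $\mathcal F_k$. This holds even if the index was opened earlier.

Put $Z_q=\mathbb E[\Phi_q+D_q^2]$. For $k$ in block $q$, Lemma 1 gives
$$\mathbb E\|\nabla\phi_k^\bullet(a_q)-Y_t\|_N^2\lesssim\kappa Z_q\qquad\text{for }t\in\{s_q,s_{q+1}\}. \tag{5}$$

**The table.** Let $H_q=\mathbb E\|b-Y_{s_q}\|_N^2$, where $b$ is the table at the start of block $q$. By Lemma 1(b), $H_1\le4\kappa\,\mathbb E\Delta$.

By independence and (5), each overwrite multiplies the expected squared distance to $Y_{s_q}$ by $1-1/N$ and adds at most $C\kappa Z_q/N$. After $m$ overwrites, this distance is at most $(1-p)H_q+Cp\kappa Z_q$, where
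$$p=1-(1-1/N)^m\ge\tfrac12\min\{1,m/N\}.$$
Now change the reference to $Y_{s_{q+1}}$, using Lemma 1(c) and $(x+y)^2\le(1+\frac p2)x^2+(1+\frac2p)y^2$. This gives
$$H_{q+1}\le(1-p/2)H_q+Cp\kappa Z_q+(C\kappa/p)\,\mathbb ED_q^2 .$$
Summing over $q$,
$$\sum_qH_q\lesssim H_1/p+\kappa(\mathcal S+\mathcal D)+\kappa\mathcal D/p^2. \tag{6}$$

**The estimator.** Let $k(q,r)$ be the closing round of $i_{q,r}$. Define
$$\bar c_q=\frac1m\sum_r\nabla\phi_{k(q,r)}(a_q),\qquad\bar o_{q+1}=\frac1m\sum_r\nabla\phi_{k(q,r)+1}(a_q),\qquad\bar c_0=\bar o_1=0 .$$
Then
$$\|\bar c_q-\nabla\phi_{s_q}(a_q)\|\le D_q,\qquad\|\bar c_q-\bar o_{q+1}\|\le D_q/m. \tag{7}$$

Let $X_{q,r}=c_{q,r}-(1-\alpha)o_{q,r}-\alpha b^{i_{q,r}}$, and let
$$M_q=\frac1m\sum_r\big(X_{q,r}-\mathbb E[X_{q,r}\mid\mathcal F_{k(q,r)}]\big).$$
By independence, the conditional means average to $\bar c_q-(1-\alpha)\bar o_q-\frac\alpha N\sum_ib^i$. Therefore
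$$G_q-\bar c_q=(1-\alpha)(G_{q-1}-\bar c_{q-1})+(1-\alpha)(\bar c_{q-1}-\bar o_q)+M_q. \tag{8}$$

The three coefficients in $X_{q,r}$ sum to zero, so we may subtract $Y_{s_q}^{i_{q,r}}$ from each of its three vectors. For $q\ge2$, (5) then gives
$$\mathbb E\|X_{q,r}\|^2\lesssim\kappa(Z_q+Z_{q-1})+\alpha^2H_q .$$
For $q=1$ we have $X_{1,r}=c_{1,r}$, so $\mathbb E\|X_{1,r}\|^2\lesssim\kappa Z_1+H_1$. Martingale differences are orthogonal, and hence
$$\sum_q\mathbb E\|M_q\|^2\lesssim\frac1m\Big[\kappa(\mathcal S+\mathcal D)+\alpha^2\sum_qH_q+H_1\Big].$$

Unroll (8). By orthogonality, the part driven by the $M_q$ has total second moment at most $\alpha^{-1}\sum_q\mathbb E\|M_q\|^2$. By (7) and Young's convolution inequality, the other part has total second moment at most $\mathcal D/(\alpha m)^2\le\mathcal D$. Combining these bounds with (6) and (7),
$$\mathcal E\lesssim\frac\kappa{\alpha m}(\mathcal S+\mathcal D)+\Big(1+\frac{\alpha\kappa}{mp^2}\Big)\mathcal D+\Big(\frac1{\alpha m}+\frac\alpha{mp}\Big)H_1 .$$
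The hypotheses imply $mp^2\ge\alpha\kappa/4$. So the coefficient of $\mathcal D$ is $\lesssim1$, and that of $H_1$ is $\lesssim1/\kappa$. ∎

## Appendix C: Proof of Theorem 3(a) and (b)

Notation in Appendices C and D is local. It suffices to treat $\mu=1$ with variation at most $CK$. Indeed, replacing each loss $f$ by $\mu c^2f(\cdot/c)$ and $\mathcal X$ by $c\mathcal X$ multiplies the variation by $\mu^2c^2$ and the regret by $\mu c^2$.

In each construction, the rounds after the first are divided into equal *episodes*, and nothing changes in leftover rounds. For $K\ge K_0$, complete episodes cover at least $K/2$ rounds. Different episodes act on orthogonal subspaces, so the minimization separates across episodes.

### A. A family of chains

For an integer $B\ge1$, put
$$\lambda=\kappa/16,\qquad\ell=\max\{1,\lfloor\sqrt{\lambda/B}\rfloor\},\qquad\sigma=\sqrt{\ell/\kappa}\le1 .$$
Then $B\ell(\ell-1)\le\lambda$ and $\kappa\le64B\ell^2$.

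Take orthonormal vectors consisting of a *root* $v_0$ and *nodes* $v_{b,j}$, for $b\le B$ and $1\le j\le\ell$. Set $v_{b,0}=\sigma v_0$. For $\gamma\ge0$, define the *links*
$$\Psi_{b,j}(x)=\tfrac12\big(\langle v_{b,j-1}-v_{b,j},x\rangle-\gamma\big)_+^2 .$$
Any sum of distinct links from one chain $b$ is convex and 4-smooth.

**Lemma 4.** *For $\gamma=0$ and $t>0$, the minimizer of*
$$\tfrac12\|x\|^2-t\langle v_0,x\rangle+\frac\lambda B\sum_{b,j}\Psi_{b,j}(x)$$
*has every node coordinate at least $t\sqrt\kappa/(243B\ell^{3/2})$.*

*Proof.* Consider a point in the span of these vectors, with node coordinates $u_j$ and root coordinate $u_0/\sigma$, where $u_0>\dots>u_\ell>0$. It is stationary exactly when
$$u_{j-1}=u_j+\frac B\lambda\sum_{r\ge j}u_r\quad(1\le j\le\ell),\qquad t=\frac{u_0}\sigma+\sigma B\sum_{r\ge1}u_r .$$
Such a solution is obtained by running the recursion backward from any $u_\ell>0$ and rescaling.

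The recursion gives $u_{j-1}\le(1+B\ell/\lambda)u_j$. Hence $u_1\le\exp(B\ell(\ell-1)/\lambda)\,u_\ell\le3u_\ell$, and
$$t\le3u_\ell\Big[\frac{1+16B\ell/\kappa}\sigma+\sigma B\ell\Big]=3u_\ell\frac{B\ell^{3/2}}{\sqrt\kappa}\Big[\frac\kappa{B\ell^2}+\frac{16}\ell+1\Big]\le243\,u_\ell\frac{B\ell^{3/2}}{\sqrt\kappa}.\qquad∎$$

In both constructions below, each episode has its own root and nodes. Every component is the sum of $\frac12\|x\|^2$, some links from each episode, and a tilt $-t\langle v_0,x\rangle$ for each episode.

All links are present from round 1. An episode's tilt has $t=0$ before the episode and $t=r$ in its $r$th round, and it stays fixed afterwards. Thus $\Delta=0$ and $\bar V_K\le K$. The unconstrained minimizer moves by at most 1 per round, so it lies in the ball $\mathcal X$ of radius $K$.

### B. Proof of part (a)

Take $B=N$ and $P=N\ell$, with episodes of $\lceil P/2\rceil$ rounds. Component $i$ receives $\lambda\sum_j\Psi_{i,j}$ from each episode, so A1 holds. The roots and nodes of all episodes form a uniformly random orthonormal family of $M$ vectors in $\mathbb R^n$.

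The minimizer's coordinates in this family are continuous in $\gamma$ and do not depend on $n$. By Lemma 4, we can therefore fix $\gamma>0$ so that, in round $r$ of an episode, each of that episode's node coordinates is at least
$$\gamma/2+r\sqrt\kappa/(500N\ell^{3/2}).$$

Define an ideal game as follows. A root is revealed when its episode starts. A query to component $i$ reveals the next node of chain $i$ in each episode that has started. The answer omits every link that still has an unrevealed endpoint.

In this game, given the history, each unrevealed vector is uniform on the unit sphere orthogonal to the revealed vectors. Consider the event that every action and query point has inner product at most $\gamma/2$, in absolute value, with every vector unrevealed when the point was chosen. By Chebyshev's inequality and a union bound, this event fails with probability at most
$$\frac{12MK^3}{\gamma^2(n-M)},$$
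which is at most $\frac12$ for large $n$.

Both endpoints of an omitted link were unrevealed when the query was chosen. On the event above, the link therefore has zero gradient at the query points, and the real and ideal games coincide.

When an action is played, at least $P/2$ nodes of the current episode are unrevealed. On the same event, the loss in round $r$ of the episode is thus
$$\Gamma_k(x_k)\ge\tfrac12\|x_k-x_k^\star\|^2\gtrsim P\,\frac{r^2\kappa}{N^2\ell^3}=N\kappa\,\frac{r^2}{P^2}.$$
Its average over the episode is $\gtrsim N\kappa$. ∎

### C. Proof of part (b)

The case $N=1$ follows from (a). For $N\ge2$, take $B=1$ and $\gamma=0$. Each episode has $\ell$ stages of $\lfloor N/2\rfloor$ rounds. We build the instance while simulating the learner.

At the start of an episode, choose its root orthogonal to all earlier actions, query points, and chosen vectors. During stage $j$, answer queries using the tilts and the links assigned so far. At the end of stage $j$, choose node $j$ subject to the same orthogonality. Then assign link $j$ to $\lceil N/2\rceil$ components that were not queried during that stage, with weight $\lambda N/\lceil N/2\rceil\le2\lambda$.

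The resulting components satisfy A1, and each link has weight $\lambda$ in the average.

The simulated answers agree with the final instance. In stage $j$, link $j$ is absent from every queried component. Every later link has both endpoints orthogonal to the query points. Since the learner is deterministic, the instance can be fixed in advance.

During the first $\lceil\ell/2\rceil$ stages, the action is orthogonal to at least $\ell/2$ nodes. By Lemma 4, the loss in round $r$ of these stages is $\gtrsim r^2\kappa/\ell^2$. Their total loss is $\gtrsim\kappa\ell\lfloor N/2\rfloor^3$, which is $\gtrsim N^2\kappa$ per round of the episode. ∎

## Appendix D: Proof of Theorem 3(c)

For $N<16$, both claims follow from (a). Let $N\ge16$, and fix an integer $w$ with
$$(\kappa N^2)^{1/3}/16\le w\le N/8 .$$
Put $\varepsilon=\sqrt{\kappa/w}$ and $\beta=N\varepsilon/w$. Then
$$\sqrt{\kappa/N}\le\varepsilon\le\min\{4,\sqrt\kappa\},\qquad\beta\le64 .$$

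### A. Construction

Each episode has its own variables $(y,z)\in\mathbb R^n\times\mathbb R^n$, constrained by $\|y\|\le30N$ and $\|z\|\le2N\varepsilon$. The domain $\mathcal X$ is the product of these sets.

Let $\chi(0)=0$ and $\chi'(s)=\min\{(s-1)_+/8,\,N\}$. Component $i$ equals $\frac12\|x\|^2$ plus, for each episode, the term
$$\chi\big(\langle v,y\rangle+\langle u_i,z\rangle\big)-t\langle v,y\rangle .$$

Let $J=\lfloor N/(8w)\rfloor$. Independently for each episode, draw independent vectors
$$v\ \text{uniform on the unit sphere},\qquad\xi_1,\dots,\xi_N\sim\mathcal N(0,\kappa I/n),\qquad\theta_1,\dots,\theta_J\sim\mathcal N(0,I/n).$$
Before the episode, $t=0$ and $u_i=\xi_i$. In particular, $\Delta=0$. The episode has two phases.

1. Over $\lfloor N/4\rfloor$ rounds, $t$ increases linearly to $30N$.
2. Then come $J$ stages of $2w$ rounds. In round $r$ of stage $b$, each component *not queried earlier in the episode* is given
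$$u_i=\xi_i+\varepsilon_r\theta_b,\qquad\varepsilon_r=\varepsilon\min\{r,2w-r\}/w .$$
The other components keep their previous $u_i$.

Afterwards, the episode's parameters stay fixed. An episode lasts at most $N/2$ rounds, of which at least $N/8$ belong to phase 2.

Let $\mathcal A$ be the event that, in every episode, the Gram matrix of the vectors $\xi_i/\sqrt\kappa$ and $\theta_b$ is within $1/(100\kappa)$ of the identity in operator norm. Its probability tends to 1 as $n\to\infty$. If $\mathcal A$ fails, the adversary plays $\frac12\|x\|^2$ throughout.

### B. Minimizers and variation

At all times, $u_i$ equals $\xi_i$ plus a multiple of a single $\theta_b$, with coefficient in $[0,\varepsilon]$. Let $\bar u=\frac1N\sum_iu_i$. On $\mathcal A$, for all $|c_i|\le1$,
$$\|u_i\|^2\le3\kappa,\qquad\Big\|\frac1N\sum_ic_iu_i\Big\|\le2\varepsilon,\qquad\langle u_i,\bar u\rangle\le\frac\kappa N+\varepsilon^2+1\le18. \tag{9}$$
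The last bound also holds when $u_i$ and $\bar u$ are taken from different rounds. The first bound shows that each component has smoothness constant at most $1+(1+3\kappa)/8\le\kappa$, so A1 holds.

From the end of phase 1 onward, the episode's part of the minimizer is
$$y^\star=29Nv,\qquad z^\star=-N\bar u. \tag{10}$$
Indeed, this point is feasible by (9). Every argument of $\chi$ there is at least $11N\ge8N+1$, so $\chi'=N$ and the average gradient vanishes.

In phase 1, every gradient changes by at most an absolute constant per round. In phase 2, $u_i$ changes to some $u_i'$ with $\|u_i'-u_i\|\le2\varepsilon/w$. At any point of $\mathcal X$, the gradient of component $i$ then changes by
$$\chi'(\cdot)\,(0,u_i'-u_i)+c_i\,(v,u_i),\qquad|c_i|\le\tfrac18\|z\|\,\|u_i'-u_i\|\le\beta\varepsilon .$$
The first term has norm at most $2\beta$. The second term has three properties:

- Its average over $i$ has norm at most $\beta\varepsilon(1+2\varepsilon)\lesssim1$, by (9).
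- It vanishes at the previous minimizer, where $\chi'=N$ both before and after the change.
- Its norm is always at most $2\beta\varepsilon\sqrt\kappa=2N\kappa^{3/2}/w^2$.

Consequently,
$$U_K\lesssim K,\qquad\bar V_K\lesssim K\big(1+N\kappa^{3/2}/w^2\big)^2. \tag{11}$$

### C. Regret

Define an ideal game, played whether or not $\mathcal A$ holds. Its answers omit the terms of episodes that have not started. The learner is given $v$ when an episode starts and $u_i$ when it queries component $i$. It is given all of an episode's vectors when the episode ends.

In this game, queries made before an episode are bounded and independent of that episode's vectors. By Chebyshev's inequality, with probability $1-o(1)$ they all satisfy $\langle v,y\rangle+\langle\xi_i,z\rangle\le1$ for every $i$. The omitted terms then have zero gradient. Hence, with probability $1-o(1)$, the event $\mathcal A$ holds and the two games coincide. Here $o(1)$ refers to $n\to\infty$ and is uniform over learners.

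Condition on the ideal history before the action in round $r$ of stage $b$. The only observations involving $\theta_b$ are at most $2w$ vectors $\xi_i+\varepsilon_{r'}\theta_b$, with distinct indices $i$. Each index was chosen before its own $\xi_i$ had affected the history. By the Gaussian update formula, $\theta_b$ is conditionally Gaussian, with precision
$$n\Big(1+\sum\varepsilon_{r'}^2/\kappa\Big)I\preceq n(1+2w\varepsilon^2/\kappa)I=3nI .$$
Its conditional covariance therefore has trace at least $\frac13$.

At least $N/2$ components have not been queried in this episode. Each has $u_i=\xi_i+\varepsilon_r\theta_b$, with $\xi_i$ independent of $\theta_b$ and of the history. The remaining $u_i$ are known. So the conditional covariance of $N\bar u$ has trace at least $N^2\varepsilon_r^2/12$.

The current episode's part $z_k$ of the action thus satisfies, in the ideal game,
$$\mathbb E\|z_k+N\bar u\|^2\ge N^2\varepsilon_r^2/12 .$$
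The fourth moment of $\|z_k+N\bar u\|$ is bounded uniformly in $n$. Discarding an event of probability $o(1)$ therefore changes this expectation by $o(1)$. By (10), in the real game,
$$\mathbb E\Gamma_k(x_k)\ge N^2\varepsilon_r^2/24-o(1).$$

The mean of $\varepsilon_r^2$ over a stage is at least $\varepsilon^2/3$, and phase 2 occupies at least a quarter of each episode. For large $n$,
$$\mathbb E\,\mathbf{Reg}_K\gtrsim KN^2\kappa/w. \tag{12}$$

For the claim about $U_K$, take $w=\lceil(\kappa N^2)^{1/3}/16\rceil$ in (11) and (12).

For the claim about $\bar V_K$ with $\kappa\le N^{2/3}$, take
$$w=\big\lceil\max\{(\kappa N^2)^{1/3},\,N^{1/2}\kappa^{3/4}\}/16\big\rceil\le N/8 .$$
Then (11) gives $\bar V_K\lesssim K$, and (12) gives the stated minimum. For $\kappa>N^{2/3}$ we have $N^{3/2}\kappa^{1/4}\le N\kappa$, so the claim follows from (a). ∎
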